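\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\SL}{\mathrm{SL}_2(\R)}
\newcommand{\mat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}

\title{\LARGE\bf The oligo-vertex property for planar switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of matrices has the oligo-vertex property if the convex hull of the states reachable in $k$ steps has polynomially many extreme points, uniformly in the initial vector. Wu and He proved this property, with the bound $O(k^4)$, for pairs of $2\times2$ binary matrices. We prove it for every finite set of real $2\times2$ matrices, except possibly those generating a group whose projective closure contains $\mathrm{PSL}_2(\R)$. This covers any number of integer matrices with determinants in $\{0,\pm1\}$, with arbitrary scalar weights. The result also holds when switching is constrained by a graph, and in that setting the condition on the group is best possible. For binary pairs we lower the bound to $O(k)$, which is optimal. We also show that neither the oligo-vertex property nor the finiteness property implies the other. The last two results answer open questions of Wu and He.
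\end{abstract}

\section{Introduction}

A switched linear system evolves by applying, in each period, one matrix from a set $\Sigma$ of $m$ real $n\times n$ matrices:
\begin{equation}\label{eq:system}
x(k+1)=T_kx(k),\qquad T_k\in\Sigma,\qquad x(0)=a.
\end{equation}
Motivated by treatment planning and by problems in control, Wu and He~\cite{WH} considered the following problem (P).
\begin{framed}
\noindent For a horizon $K$ and a convex function $f$, choose $T_0,\dots,T_{K-1}$ in~\eqref{eq:system} so that $f(x(K))$ is as large as possible.
\end{framed}

Let $X_k(\Sigma,a)$ be the set of possible values of $x(k)$. Let $N_k(\Sigma)$ be the maximum, over all $a$, of the number of extreme points of $\conv X_k(\Sigma,a)$. Following~\cite{WH}, $\Sigma$ has the \emph{oligo-vertex property} if $N_k(\Sigma)=O(k^d)$ for some $d$. For $n=2$, the algorithm of~\cite{WH} then solves (P) with $O(mK^{d+1}\log(mK))$ arithmetic operations and evaluations of $f$.

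The main theorem of~\cite{WH} gives $N_k(\Sigma)=O(k^4)$ for every pair of $2\times2$ binary matrices, by separate arguments for five classes of pairs. Our aim is to explain the property by one argument that applies far more widely. The relevant object turns out to be a group. Recall that $\mathrm{PGL}_2(\R)$ is the group of nonsingular $2\times2$ matrices modulo scalars, and that $\mathrm{PSL}_2(\R)$ consists of the classes with positive determinant.

\begin{definition}
For a finite set $\Sigma\subseteq\R^{2\times2}$, let $G(\Sigma)$ be the subgroup of $\mathrm{PGL}_2(\R)$ generated by the nonsingular members of $\Sigma$. We call $\Sigma$ \textbf{dense} if the closure of $G(\Sigma)$ contains $\mathrm{PSL}_2(\R)$.
\end{definition}

A set of integer matrices with determinants in $\{0,\pm1\}$ is not dense, because its group is discrete. In particular no set of $2\times2$ binary matrices is dense. Generators of Schottky groups give, for every $m$, a nonempty open family of $m$-tuples that are not dense. Rescaling the matrices or adding singular ones does not change $G(\Sigma)$.

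\subsection*{Our contributions}
\begin{enumerate}
\item Every finite set of real $2\times2$ matrices that is not dense has the oligo-vertex property (Theorem~\ref{thm:main}). A polynomial bound holds even if the admissible switching sequences are the paths of an arbitrary layered graph of polynomial width.
\item For a set that contains the identity and is closed under inversion, such a bound for constrained switching holds only if the set is not dense (Theorem~\ref{thm:dense}).
\item Every pair of $2\times2$ binary matrices satisfies $N_k(\Sigma)=O(k)$, and this order is attained (Theorem~\ref{thm:binary}). This answers Question~5 of~\cite{WH}. The linear bound fails for three nonnegative integer matrices of determinant one.
\item The oligo-vertex property and the finiteness property are independent (Corollary~\ref{cor:fin}). This answers Question~4 of~\cite{WH}.
\end{enumerate}
Questions~1 and~2 of~\cite{WH} ask whether all finite sets of rational, or real, $2\times2$ matrices have the oligo-vertex property. We reduce both to dense sets, for which they remain open.

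Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:poly} contains the general theorem and its converse, Section~\ref{sec:binary} treats binary matrices, and Section~\ref{sec:open} lists the remaining problems.

\section{Related Work}\label{sec:related}

The closest work is~\cite{WH}, and we know of no later improvement of its bounds. Besides binary pairs, it treats commuting matrices, pairs of projections, sets in which at most one matrix has rank above one, and $2\times2$ pairs with a common eigenvector. Proposition~\ref{prop:elem} and our handling of singular matrices adapt those arguments. Section~\ref{sec:binary} borrows from~\cite{WH} the reduction to five pairs, the grouping of extreme points by the quadrant of a normal vector, and the recursions between these groups.

A set has the \emph{finiteness property} if some finite product attains its joint spectral radius. Jungers and Blondel~\cite{JB} proved this for pairs of $2\times2$ binary matrices, and the growth rates in Lemma~\ref{lem:E1} are joint spectral radii from their list. Panti and Sclosa~\cite{PS} proved it for pairs of nonnegative integer $2\times2$ matrices of determinant one. It can fail once scalar weights are allowed~\cite{BTV,HMST}. Bochi and Rams~\cite{BR} used the geometry of the hyperbolic plane to prove that optimal products of certain $2\times2$ matrices have zero entropy, under domination and non-overlapping hypotheses. We need neither hypothesis.

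Our proof of Theorem~\ref{thm:main} is written with matrices, but two of its lemmas express standard facts of hyperbolic geometry. Lemma~\ref{lem:count} counts orbit points by area. Lemma~\ref{lem:cross} reflects the fact that a path of length $k$ passes within $O(\log k)$ of every point of the geodesic joining its ends~\cite[Chapter~III.H]{BH}. Theorem~\ref{thm:dense} uses the commutator idea behind the Solovay--Kitaev theorem, for which see~\cite{Ku}. We prove the weak form that we need.

\section{Polynomially Solvable Cases}\label{sec:poly}

\subsection{Notations}
We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, $x^\perp=(-x_2,x_1)^\top$, and $\|g\|$ for the operator norm. For nonzero $x,y\in\R^2$ and a nonsingular matrix $g$, put
\[
\theta(x,y)=\frac{|\det[x\ y]|}{|x|\,|y|},\qquad
\kappa(g)=\|g\|\,\|g^{-1}\|=\frac{\|g\|^2}{|\det g|},\qquad
\sigma(g,x)=\frac{|\det g|}{\|g\|\,|g\hat x|}.
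\]
Thus $\theta$ is the sine of an angle, and $\sigma$ is the least stretching factor of $g$ divided by its stretching factor along $x$. All three are unchanged when their arguments are rescaled. Implied constants may depend on $\Sigma$, but never on $k$, on $a$, or on the graph defined next.

A \emph{switching graph} of depth $k$ and width $w$ has layers $0,\dots,k$ of at most $w$ nodes each, with a single node in the first layer and in the last. Each arc goes from one layer to the next and is labelled by a matrix of $\Sigma$. Parallel arcs are allowed. For a node $u$, let $X(u)$ be the set of states obtained from $a$ along the paths from the first node to $u$. Let $N_k^w(\Sigma)$ be the maximum number of extreme points of $\conv X(u)$ at the last node, over all such graphs and all $a$. Clearly $N_k(\Sigma)\le N_k^1(\Sigma)$.

\subsection{Sets that are not dense}

\begin{theorem}\label{thm:main}
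If a finite set $\Sigma\subseteq\R^{2\times2}$ is not dense, then $N_k^w(\Sigma)=O(w^3k^d)$ for some $d$. In particular, $\Sigma$ has the oligo-vertex property. For integer matrices with determinants in $\{0,\pm1\}$, one can take $d=12$.
\end{theorem}

\noindent The theorem follows from two propositions.

\begin{proposition}\label{prop:elem}
Suppose that the matrices of $\Sigma$ are nonsingular, and that they preserve a common line in $\R^2$ or a common unordered pair of lines in $\mathbb C^2$. Then $N_k^w(\Sigma)=O(k^{2m})$.
\end{proposition}

\begin{proposition}\label{prop:disc}
Suppose that the matrices of $\Sigma$ are nonsingular and that $G(\Sigma)$ is discrete. Let $r\le m-1$ be the rank of the multiplicative group generated by the numbers $|\det A/\det B|$ with $A,B\in\Sigma$. Then $N_k^w(\Sigma)=O(w^2k^{r+11})$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma_0$ be the set of nonsingular members of $\Sigma$. The closure of $G(\Sigma)$ is a Lie group. Its Lie algebra $\mathfrak h$ is a space of traceless matrices, invariant under conjugation by $\Sigma_0$. Since $\Sigma$ is not dense, $\dim\mathfrak h\le2$. If $\mathfrak h=0$, then Proposition~\ref{prop:disc} applies to $\Sigma_0$. Otherwise $\mathfrak h$, or its orthogonal complement for the form $\operatorname{tr}(XY)$, is an invariant line $\R Z$. Each matrix of $\Sigma_0$ then permutes the eigenlines of $Z$. There is either one real eigenline or a pair of eigenlines in $\mathbb C^2$, so Proposition~\ref{prop:elem} applies to $\Sigma_0$.

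Now group the paths that use a singular arc by the head $u$ and the label $A$ of their last singular arc. There are at most $mwk$ groups. Within a group, the states at $u$ have the form $sb$, where $b$ spans the image of $A$. Let $s_-$ and $s_+$ be the extreme values of $s$. The final states of the group have convex hull $\conv(s_-P'\cup s_+P')$, where $P'$ is the hull obtained by starting from $b$ at $u$ and using only nonsingular arcs. Hence singular matrices multiply the bound by at most $1+2mwk$. For integer matrices with determinants in $\{0,\pm1\}$, the group is discrete and $r=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elem}]
In the first case we may assume that all matrices are upper triangular. The second coordinate of $x(k)$ then depends only on how often each matrix is used. So the final states lie on at most $(k+1)^m$ lines, each containing at most two extreme points.

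In the second case, every matrix is diagonal or antidiagonal in a suitable complex basis. A product is determined by how often each matrix is used after an even number of antidiagonal factors, and how often after an odd number. There are thus at most $(k+1)^{2m}$ products.
\end{proof}

\subsection{Discrete groups}

Assume the hypotheses of Proposition~\ref{prop:disc} and write $G=G(\Sigma)$. When we count elements of $G$, we identify a matrix with its class. Fix $\Lambda\ge2$ with $\|A\|,\|A^{-1}\|\le\Lambda$ for all $A\in\Sigma$, and put
\[
\varepsilon=\frac1{4\Lambda^2k}.
\]

We will count edges. Given an edge, we undo the last steps of the two switching sequences that lead to its ends, until the edge becomes long or one of the sequences cannot lengthen it further. Discreteness leaves polynomially many possibilities for the resulting edge, and polynomially many ways of recovering the original edge from it. We need four lemmas.

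\begin{lemma}\label{lem:count}
Let $D\ge2$ and $0<\eta\le1$, and let $x,y$ be linearly independent.
\begin{enumerate}
\item[(a)] There are $O(\eta^{-1}\log D)$ elements $g\in G$ with $\kappa(g)\le D$ and $\theta(gx,gy)\ge\eta$, uniformly in $x$ and $y$.
\item[(b)] There are $O(D)$ elements $g\in G$ with $\kappa(g)\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonsingular matrix $F$. For $g\in G$ write
\[
gF=S\mat1\alpha0\beta,\qquad\beta>0,
\]
where $S$ is a multiple of an orthogonal matrix. Tile the half-plane $\beta>0$ by the squares $[i2^l,(i+1)2^l]\times[2^l,2^{l+1}]$ with $i,l\in\mathbb Z$. If $g$ and $g'$ give points of the same square, then
\[
\kappa(gg'^{-1})=\kappa\left(\mat1{(\alpha-\alpha')/\beta'}0{\beta/\beta'}\right)\le12.
\]
The set $\{\kappa\le12\}$ is compact in $\mathrm{PGL}_2(\R)$, so it contains finitely many elements of $G$. Each square therefore accounts for $O(1)$ elements, whatever $F$ is.

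For (a), take $x,y$ of unit length, so that $|gy|/|gx|\in[1/D,D]$. For the elements with $|gy|/|gx|\in[2^j,2^{j+1}]$, use $F=[x\ \ 2^{-j}y]$. Then $|\alpha|\le2$ and $\eta\le\beta\le2$. This region meets $O(1/\eta)$ squares, and there are $O(\log D)$ values of $j$.

For (b), use $F=I$. Then $1+\alpha^2+\beta^2\le2D\beta$. This region meets only levels $l$ with $1/(4D)\le2^l\le2D$, and it meets $O(1+\sqrt{D/2^l})$ squares of level $l$. The sum is $O(D)$.
\end{proof}

For $x\ne0$ define
\[
\mathcal T(x)=\{g\in G\mid \kappa(g)\le\Lambda^{2k},\ \sigma(g,x)\ge\varepsilon/(200\Lambda^2)\}.
\]
Since $\theta(gx,gx^\perp)\ge\sigma(g,x)$, Lemma~\ref{lem:count}(a) gives
\begin{equation}\label{eq:T}
|\mathcal T(x)|=O(k^2).
\end{equation}
The condition on $\kappa$ holds for every product of at most $k$ matrices of $\Sigma$, and for its inverse. The next lemma verifies the condition on $\sigma$.

\begin{lemma}\label{lem:sigma}
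Let $x,y$ be linearly independent, let $g$ be nonsingular, and put $q=|g\hat y|/|g\hat x|$.
\begin{enumerate}
\item[(a)] If $\theta(gx,gy)\ge\varepsilon$ and $q\ge1/(2\Lambda^2)$, then $\sigma(g,x)\ge\varepsilon/(5\Lambda^2)$.
\item[(b)] If $\theta(x,\xi)\le4\theta(x,y)$ and $q\le8$, then $\sigma(g,\xi)\ge\sigma(g,x)/37$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x,y,\xi$ of unit length. Expanding $y$ in the basis $x,x^\perp$ gives $\theta(x,y)|gx^\perp|\le|gx|+|gy|$. Hence $\theta(x,y)\|g\|\le2|gx|+|gy|$, and
\[
\sigma(g,x)\ge\frac{\theta(x,y)|\det g|}{|gx|(2|gx|+|gy|)}=\theta(gx,gy)\frac q{2+q}.
\]
This proves (a). Part (b) follows from $|g\xi|\le|gx|+4\theta(x,y)|gx^\perp|\le(5+4q)|gx|$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $g_t=A_1\cdots A_t$ for $0\le t\le k$, where $A_i\in\Sigma$, and let $x,y$ be linearly independent. Put $q_t=|g_t^{-1}y|/|g_t^{-1}x|$, and call $t$ \emph{good} if $\theta(g_t^{-1}x,g_t^{-1}y)\ge\varepsilon$. If $q_0\le\lambda$ and $\max_tq_t\ge2\lambda$, then some good $t$ satisfies $\lambda/\Lambda^2\le q_t\le2\lambda$.
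\end{lemma}

\begin{proof}
Up to sign, two unit vectors whose angle has sine $\theta$ are at distance at most $\sqrt2\,\theta$. So $q_{t+1}/q_t\le1+\sqrt2\Lambda^2\varepsilon$ if $t$ is not good, while $q_{t+1}/q_t\le\Lambda^2$ always. Let $t_1$ be the first index with $q_{t_1}\ge2\lambda$, and let $t_0$ be the last earlier index with $q_{t_0}\le\lambda$. Every $t$ with $t_0\le t<t_1$ satisfies the required inequalities. If none of them were good, we would have $2\le q_{t_1}/q_{t_0}\le e^{\sqrt2/4}<2$.
\end{proof}

By an \emph{edge} of a polygon, or of a segment, we mean an ordered pair of distinct extreme points on a common supporting line.

\begin{lemma}\label{lem:polygon}
Let $Q\subseteq\R^2$ be the convex hull of finitely many points with norms in $[1/D,D]$, where $D\ge2$.
\begin{enumerate}
\item[(a)] For $0<\delta\le1$, there are $O(\delta^{-1}\log D)$ edges $(v,v')$ with $|v'-v|\ge\delta|v|$.
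\item[(b)] There is a set $\Xi$ of $O(\log D)$ nonzero vectors such that every edge $(v,v')$ satisfies $\theta(v,\xi)\le4\theta(v,v'-v)$ for some $\xi\in\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $2^j\le|v|<2^{j+1}$, then a part of the edge of length $\delta2^j$ lies in the disc of radius $3\cdot2^j$ about the origin. The intersection of $Q$ with this disc is convex, so its perimeter is at most $6\pi2^j$. Thus each $j$ contributes $O(1/\delta)$ edges.

(b) For an edge $(v,v')$, let $c$ be an outer unit normal and put $\psi=\theta(v,v'-v)=|c^\top\hat v|$. Choose $s\in\{\pm1\}$ with $|c-s\hat v^\perp|\le\sqrt2\psi$. Group the edges by $s$ and $\lfloor\log_2|v|\rfloor$. Two edges of one group, with data $(v_1,c_1,\psi_1)$ and $(v_2,c_2,\psi_2)$, satisfy
\[
s\det[\hat v_1\ \hat v_2]\le c_1^\top\hat v_2+\sqrt2\psi_1\le\frac{c_1^\top v_1}{|v_2|}+\sqrt2\psi_1\le4\psi_1.
\]
Exchanging the two edges changes the sign of the left side. Therefore $\theta(v_1,v_2)\le4\max\{\psi_1,\psi_2\}$. From each group, put into $\Xi$ the first end of an edge with least $\psi$.
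\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Fix a switching graph, assume $|a|=1$, and let $P$ be the convex hull of the final states. Their norms lie in $[\Lambda^{-k},\Lambda^k]$. Take the set $\Xi$ of Lemma~\ref{lem:polygon}(b) for $P$, and put $\mathcal T^*=\bigcup_{\xi\in\Xi}\mathcal T(\xi)$. By~\eqref{eq:T}, $|\mathcal T^*|=O(k^3)$.

At most four edges of $P$ lie on lines through the origin. Let $(v,v')$ be any other edge, and put $\tau=v'-v$. Choose paths in the graph with $v=A_1\cdots A_ka$ and $v'=A_1'\cdots A_k'a$. Define
\[
g_t=A_1\cdots A_t,\qquad x_t=g_t^{-1}v,\qquad y_t=g_t^{-1}\tau,\qquad q_t=|y_t|/|x_t|.
\]
Define $g_t',x_t',y_t',q_t'$ in the same way from the second path, the point $v'$ and the same vector $\tau$. Note that $x_k=x_k'=a$. Finally, put
\[
\mu=\min\{\max_tq_t,\ \max_tq_t',\ 1/2\}.
\]

\medskip\noindent\textbf{Case 1: $q_0\ge1/8$.} By Lemma~\ref{lem:polygon}(a), there are $O(k)$ such edges. In the other two cases $q_0<1/8$, and hence $q_0/2\le q_0'\le2q_0$.

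\medskip\noindent\textbf{Case 2: $q_0<1/8$ and $\mu<4q_0$.} Here $\mu<1/2$. After reversing the edge if necessary, we have $q_t\le8q_0$ for all $t$.

Consider the pair $v,v^\perp$ and its ratios $p_t=|g_t^{-1}v^\perp|/|x_t|$. There is an index $t$, good for this pair, with $p_t\ge\max_jp_j/(2\Lambda^2)$. Indeed, $t=0$ works if $\max_jp_j\le2$, and otherwise Lemma~\ref{lem:cross} applies with $\lambda=\max_jp_j/2$. Both $p_t/p_0$ and $p_t/p_k$ are then at least $1/(2\Lambda^2)$. Apply Lemma~\ref{lem:sigma}(a) to $g_t^{-1}$ with the pair $v,v^\perp$, and to $U=g_t^{-1}g_k$ with the pair $a,g_k^{-1}v^\perp$. This gives
\[
\sigma(g_t^{-1},v)\ge\varepsilon/(5\Lambda^2),\qquad U\in\mathcal T(a).
\]
Since $q_t/q_0\le8$, Lemma~\ref{lem:sigma}(b) with the pair $v,\tau$ gives $g_t^{-1}\in\mathcal T^*$. So $v=g_tUa$ lies on one of $O(k^5)$ lines through the origin. A line contains at most two extreme points, so there are $O(k^5)$ such edges.

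\medskip\noindent\textbf{Case 3: $q_0<1/8$ and $\mu\ge4q_0$.} Apply Lemma~\ref{lem:cross} to the first path and the pair $v,\tau$, once with $\lambda=q_0$ and once with $\lambda=\mu/2$. Apply it also to the second path and the pair $v',\tau$, with $\lambda=\mu/2$. We obtain good indices $s,t$ and $t'$ with
\begin{equation}\label{eq:times}
\Lambda^{-2}\le q_s/q_0\le2,\qquad q_t,\,q'_{t'}\in[\mu/(2\Lambda^2),\,\mu].
\end{equation}
By both parts of Lemma~\ref{lem:sigma}, $g_s^{-1}\in\mathcal T^*$. We now specify the edge by four successive choices.

\emph{(i) Two nodes.} Let $u$ be the node of the first path in layer $k-t$, and $u'$ the node of the second path in layer $k-t'$. There are $O(w^2k^2)$ choices, and they determine $t$ and $t'$.

\emph{(ii) The matrix $H=g_t^{-1}g'_{t'}$.} We have
\[
H\,[\,x'_{t'}\ \ y'_{t'}/\mu\,]=[\,x_t+y_t\ \ \ y_t/\mu\,].
\]
By~\eqref{eq:times} and $\mu\le1/2$, the two columns of each bracketed matrix have lengths within a factor $3\Lambda^2$ of each other. The sine of the angle between them is at least $2\varepsilon/3$. So both matrices have $\kappa=O(k)$, and $\kappa(H)=O(k^2)$. Lemma~\ref{lem:count}(b) leaves $O(k^2)$ choices for the class of $H$.

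For a fixed $A\in\Sigma$, the number $|\det H|\,|\det A|^{t-t'}$ is a product of at most $2k$ ratios of absolute determinants of members of $\Sigma$. It therefore takes $O(k^r)$ values. The class and $|\det H|$ determine $H$ up to sign, so there are $O(k^{r+2})$ choices for the matrix $H$.

\emph{(iii) The vectors $x_t,y_t$.} The previous choices determine
\[
Q=\conv\bigl(X(u)\cup HX(u')\bigr),
\]
whose generating points have norms in $[\Lambda^{-3k},\Lambda^{3k}]$. We have $g_tQ\subseteq P$, and $Q$ contains both $x_t=g_t^{-1}v$ and $x_t+y_t=Hx'_{t'}=g_t^{-1}v'$. Hence $(x_t,x_t+y_t)$ is an edge of $Q$. There are three possibilities.
\begin{itemize}
\item If $\mu=1/2$, then $q_t\ge1/(4\Lambda^2)$, and Lemma~\ref{lem:polygon}(a) leaves $O(k)$ edges of $Q$.
\item If $\mu=\max_jq_j$, then $q_t/q_k\ge1/(2\Lambda^2)$. Lemma~\ref{lem:sigma}(a) with the pair $a,y_k$ gives $g_t^{-1}g_k\in\mathcal T(a)$. So $x_t=g_t^{-1}g_ka$ lies on one of $O(k^2)$ known lines.
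\item If $\mu=\max_jq'_j$, the same holds for $x'_{t'}$, and hence for $x_t+y_t=Hx'_{t'}$.
\end{itemize}
Altogether there are $O(k^2)$ choices for $(x_t,y_t)$.

\emph{(iv) The class of $g_t$.} The matrix $g_s^{-1}g_t$ has $\kappa\le\Lambda^{2k}$. It maps the known pair $(x_t,y_t)$ to $(x_s,y_s)$, and $\theta(x_s,y_s)\ge\varepsilon$. By Lemma~\ref{lem:count}(a), its class has $O(k^2)$ possible values. Since $g_s^{-1}\in\mathcal T^*$, there are $O(k^5)$ choices for the class of $g_t$.

These choices determine the line through the origin and $v=g_tx_t$, so they leave $O(1)$ edges of $P$. The number of edges in Case~3 is therefore
\[
O(w^2k^2\cdot k^{r+2}\cdot k^2\cdot k^5)=O(w^2k^{r+11}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:fin}
Neither the oligo-vertex property nor the finiteness property implies the other.
\end{corollary}

\begin{proof}
By~\cite{BTV,HMST}, there is $\alpha>0$ for which the pair
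\[
\mat1101,\qquad\alpha\mat1011
\]
lacks the finiteness property. Its group is discrete, so it has the oligo-vertex property.

Conversely, take the two $3\times3$ matrices that act on the vectors $(1,s,s^2)^\top$ by $s\mapsto s/2$ and $s\mapsto(s+1)/2$. Both are lower triangular with diagonal $(1,\frac12,\frac14)$. Their joint spectral radius is thus $1$, and either matrix attains it. From $s=0$ they reach $2^k$ distinct points of a parabola in $k$ steps, and all these points are extreme.
\end{proof}

\subsection{Dense sets}

No weaker condition on $G(\Sigma)$ can guarantee the bound on $N_k^w(\Sigma)$ in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:dense}
Let $\Sigma$ be a dense set of nonsingular matrices that contains $I$ and is closed under inversion. Then $N_k^2(\Sigma)$, the maximum over graphs of width two, is not bounded by any polynomial in $k$.
\end{theorem}

\begin{proof}
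A commutator of two matrices depends continuously on their projective classes, and commutators generate $\SL$. Hence the products over $\Sigma$ of determinant one form a dense subgroup $\Gamma$ of $\SL$. Let $\mathcal B=\{g\in\SL\mid\|g\|\le2\}$. Let $\ell(\delta)$ be the least positive integer such that every $g\in\mathcal B$ is within $\delta$ of an element of $\Gamma$ with at most $\ell(\delta)$ factors. We claim that $\ell(\delta)=\delta^{-o(1)}$ as $\delta\to0$.

Fix $M>1$. For noncommuting $g_1,g_2\in\Gamma$ and $x,y\in\SL$, put
\[
\Phi(x,y)=(g_1xg_1^{-1}x^{-1})(g_2yg_2^{-1}y^{-1}).
\]
We have $gxg^{-1}x^{-1}=I+((g-I)x-x(g-I))g^{-1}x^{-1}$. So we can choose $g_1,g_2$ so close to $I$ that
\[
\|\Phi(x,y)-\Phi(x',y')\|\le\max\{\|x-x'\|,\|y-y'\|\}/(3M)
\]
for all arguments of norm at most $3$. The derivative of $\Phi$ at $(I,I)$ is onto. Indeed, a traceless matrix orthogonal to its image for the trace form commutes with $g_1$ and $g_2$, and is therefore zero. Thus $\Phi(\mathcal B\times\mathcal B)$ is a neighborhood of $I$.

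Let $\delta$ be small and $g\in\mathcal B$. Approximate $g$ within $\delta$ by $h\in\Gamma$, and write $h^{-1}g=\Phi(x,y)$ with $x,y\in\mathcal B$. Approximate $x,y$ within $\delta$ by $x',y'\in\Gamma$. Then $h\Phi(x',y')$ is within $\delta/M$ of $g$. Hence $\ell(\delta/M)\le5\ell(\delta)+C_M$ for small $\delta$, and so $\ell(\delta)\le C'_M\delta^{-\log5/\log M}$. As $M$ is arbitrary, the claim follows.

Now let $\delta=8^{-p}$. For $i=1,\dots,p$, choose a product $h_i$ of $\ell(\delta)$ factors within $\delta$ of the rotation by $2\pi/2^i$. Form a graph of width two with $p$ stages, where stage $i$ applies either $h_i$ or $I^{\ell(\delta)}$. For $|a|=1$, its $2^p$ final states lie within $2p\delta$ of the respective vertices of a regular $2^p$-gon in the unit circle. Since $4p\delta<8\cdot4^{-p}\le1-\cos(2\pi/2^p)$, all of them are extreme. The depth is $p\,\ell(8^{-p})=2^{o(p)}$.
\end{proof}

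\section{The $2\times2$ Binary Matrices}\label{sec:binary}

Throughout this section,
\[
J=\mat0110,\qquad R=\mat1101,\qquad L=JRJ=\mat1011.
\]

\begin{theorem}\label{thm:binary}
Every pair $\Sigma$ of $2\times2$ binary matrices satisfies $N_k(\Sigma)=O(k)$. Moreover, $N_k(\{R,L\})=\Theta(k)$.
\end{theorem}

\subsection{Reduction to two pairs}\label{sec:red}

If one matrix is singular, the number of extreme points grows by at most two in each step. If one matrix is $I$, there are at most $k+1$ states. The remaining pairs are drawn from $J,R,L,RJ,JR$. Simultaneous conjugation does not change $N_k$. Using conjugation by $J$ and the identity $R(JR)R^{-1}=RJ$, we are left with
\[
\{J,RJ\},\qquad\{RJ,JR\},\qquad\{R,RJ\},\qquad\{R,L\},\qquad\{J,R\}.
\]
The first pair satisfies $N_k\le8k-12$ for $k\ge2$~\cite[Section~5.2]{WH}. The second has the same products of length two as $\{R,L\}$. For the third, moving all factors $J$ to the right gives
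\[
X_k(\{R,RJ\},a)=R\,X_{k-1}(\{R,L\},a)\ \cup\ R\,X_{k-1}(\{R,L\},Ja).
\]
It therefore suffices to treat $\Sigma=\{R,L\}$ and $\Sigma=\{J,R\}$, with $a\ne0$.

Let $\Q_1,\dots,\Q_4$ be the closed quadrants. Both pairs preserve $\Q_1$ and $\Q_3$. Call $x$ \emph{mixed} if $x_1x_2<0$. If $x$ is mixed, then at most one of $Rx$ and $Lx$ is mixed, and its norm is then at most $|x|$. Put $a^0=a$, and let $a^{n+1}$ be the mixed vector among $Ra^n$ and $La^n$, for as long as there is one. Since $RJ=JL$, every mixed state up to time $k$ equals $a^n$ or $Ja^n$ for some $n\le k$. So there are $O(k)$ such states. For $\{R,L\}$ there is at most one at each time.

By the symmetry $a\mapsto-a$, it remains to count the extreme points of the hull of $Y_k=X_k(\Sigma,a)\cap\Q_1$. Each of them is the unique maximizer of $c^\top x$ over $Y_k$ for some $c$ with irrational slope. Let $E_k^i$ be the set of points that arise in this way with $c\in\Q_i$. The \emph{entry point} of a trajectory is its first state in $\Q_1$. There are $O(k)$ entry points up to time $k$.

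\subsection{Normals in the first quadrant}

\begin{lemma}\label{lem:exchange}
Let $V$ be a real $2\times2$ matrix with eigenvalues $\lambda>1$ and $-1/\lambda$. Let $W_1,W_2$ be matrices, $b$ a vector, and $p,q\ge2$. Put $v_i=W_1V^{p+i}W_2V^{q-i}b$ for $|i|\le2$. If $v_0$ is an extreme point of a convex set containing all $v_i$, then $v_1=v_0$.
\end{lemma}

\begin{proof}
Diagonalizing $V$ gives $v_i=e+z^ie'+z^{-i}e''$ with $z=-\lambda^2$ and fixed vectors $e,e',e''$. Thus
\[
\tfrac12(v_i+v_{-i})-e=\tfrac12(z^i+z^{-i})(v_0-e).
\]
The scalar on the right is negative for $i=1$ and exceeds one for $i=2$. So $v_0$ is a convex combination of $v_{\pm1}$ and $v_{\pm2}$ with positive coefficients.
\end{proof}

\begin{lemma}\label{lem:E1}
For both pairs, $|E_k^1|=O(1)$.
\end{lemma}

\begin{proof}
The matrix $F_n=R^nJ$ is symmetric, with determinant $-1$ and norm $\phi_n=(n+\sqrt{n^2+4})/2$. The products of length $k$ are exactly the following:
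\begin{align*}
\{R,L\}:&\quad J^iF_{n_1}\cdots F_{n_p}J^{i+p},\qquad i\in\{0,1\},\quad n_j\ge1,\quad\textstyle\sum_jn_j=k;\\
\{J,R\}:&\quad F_{n_1}\cdots F_{n_p}J,\qquad n_j\ge0,\quad\textstyle\sum_j(n_j+1)=k+1.
\end{align*}
Give $F_n$ the cost $l_n=n$ for the first pair and $l_n=n+1$ for the second. The sequence $\phi_n^{1/l_n}$ tends to $1$. It attains its maximum $\rho>1$ at a single index, namely $n=1$ for the first pair and $n=3$ for the second. (Check $n\le5$ directly, and use $\phi_n<n+1$ beyond.) Let $V$ be the corresponding matrix $F_1$ or $F_3$. There is then $\gamma<1$ such that every product $W$ of length $k$ satisfies
\begin{equation}\label{eq:upper}
\|W\|\le\rho^{k+1}\gamma^{\Delta},
\end{equation}
where $\Delta$ is the total cost of its factors $F_n\ne V$. On the other hand, for $q\ge2$ all entries of $V^q$ are at least a constant times $\|V\|^q$. So there are $\delta>0$ and $k_0$ with
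\begin{equation}\label{eq:lower}
\max\{c^\top x\mid x\in X_k(\Sigma,b)\}\ge\delta\rho^k|c|\,|b|\qquad(b,c\in\Q_1,\ k\ge k_0).
\end{equation}

Suppose first that $a\in\Q_1$. By~\eqref{eq:upper} and~\eqref{eq:lower}, every product leading to a point of $E_k^1$ has $\Delta=O(1)$. Moving a factor $V$ from one run of $V$'s to another gives a product of the same length over $\Sigma$. By Lemma~\ref{lem:exchange}, we may repeat such moves, without changing the point, until at most one run has length two or more. The point then equals $W_1V^qW_2a$, where $W_1$ and $W_2$ have bounded cost and $q$ is determined by these costs and $k$. This leaves $O(1)$ points.

If $a\in\Q_3$, then $Y_k$ is empty. Suppose that $a$ is mixed and $Y_k\ne\emptyset$. Let $y$ be the first $a^n$ for which $Ra^n$ or $La^n$ lies in $\Q_1$. Let $j_0$ be the first time at which $y$ or $Jy$ can be reached. Within two more steps one can reach a point of $\Q_1$ that retains the larger coordinate of $y$, and so has norm at least $|y|/\sqrt2$. By~\eqref{eq:lower}, either $k-j_0=O(1)$, or the maximum of $c^\top x$ over $Y_k$ is $\Omega(\rho^{k-j_0}|c||y|)$ for all $c\in\Q_1$.

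A trajectory that enters $\Q_1$ at time $j$ has passed through $y$ or $Jy$ at some time in $[j_0,j)$. Its entry point $b$ has norm $O(|y|)$, so by~\eqref{eq:upper} its value is $O(\rho^{k-j}|c||y|)$. An optimal trajectory therefore has $j-j_0=O(1)$. This leaves $O(1)$ pairs $(b,j)$, and the first part of the proof applies to each of them.
\end{proof}

\subsection{Normals in the other quadrants}

\begin{lemma}\label{lem:RL}
For $\Sigma=\{R,L\}$ and $i=2,3,4$, we have $|E_k^i|=O(k)$.
\end{lemma}

\begin{proof}
Let $v=Tx\in E_k^4$ with $T\in\Sigma$ and $x\in X_{k-1}(\Sigma,a)$, and let $c$ be its normal, so that $c_1>0>c_2$. At most two points $v$ come from a mixed $x$. Otherwise $x\in Y_{k-1}$ and $c^\top(R-L)x=c_1x_2-c_2x_1>0$. Hence $T=R$, and $x$ is the unique maximizer for $R^\top c\in\Q_1\cup\Q_4$. Thus
\[
|E_k^4|\le|E_{k-1}^4|+|E_{k-1}^1|+2,
\]
and Lemma~\ref{lem:E1} gives $|E_k^4|=O(k)$. The case $i=2$ is symmetric.

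For nonzero $x\in\Q_1$, both $RLx$ and $LRx$ are coordinatewise at least the midpoint of the distinct points $R^2x$ and $L^2x$. Later steps preserve this relation. So a trajectory leading to a point of $E_k^3$ uses only $R$, or only $L$, after its entry point. There are at most two entry points at each time, so $|E_k^3|=O(k)$.
\end{proof}

\begin{lemma}\label{lem:JR}
For $\Sigma=\{J,R\}$ and $i=2,3,4$, we have $|E_k^i|=O(k)$.
\end{lemma}

\begin{proof}
Let $v\in E_k^3$. If two factors $R$ act after the entry point, delete them and append $JJ$. The new point of $Y_k$ is coordinatewise at most $v$, so it equals $v$. We may therefore assume that at most one $R$ acts after the entry point. Each entry point then gives $O(1)$ points, and $|E_k^3|=O(k)$.

For the other two cases, note that for nonzero $y\in\Q_1$ the vectors
\begin{equation}\label{eq:diff}
RRy-JRy=(y_1+y_2,-y_1)^\top,\qquad RJy-JRy=(y_1,-y_2)^\top
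\end{equation}
are nonzero and lie in $\Q_4$.

Let $v\in E_k^4$ have normal $c$. If its sequence contains $JJ$, delete this pair and append $RR$. Since $c^\top R^2v\ge c^\top v$, the point does not change. So we may assume that the sequence avoids $JJ$. As long as $c\in\Q_4$ and the last step applies $R$ to a state in $\Q_1$, remove this step and replace $c$ by $R^\top c$. We stop with $v=R^nx$, where $x$ is the unique maximizer over $Y_{k-n}$ for some $c'\in\Q_1\cup\Q_4$.

If $c'\in\Q_1$, then $x\in E^1_{k-n}$. If $c'\in\Q_4$, then by~\eqref{eq:diff} the remaining sequence cannot end by applying $JR$ to a state in $\Q_1$. So $x$ is one of $a$, $Ja$, $Ry$ and $JRy$, where $y$ is a mixed state reached without $JJ$ in $k-n-1$ or $k-n-2$ steps. A sequence without $JJ$ consists of blocks $R$ and $RJ$, possibly followed by one final $J$. At most one of the two blocks keeps a given mixed vector mixed. Hence at most two such sequences of a given length end in a mixed state. In all cases each $n$ leaves $O(1)$ choices for $x$, and $|E_k^4|=O(k)$.

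Finally, let $v\in E_k^2$ with $k\ge2$. There are $O(k)$ points two steps away from a mixed state. For any other $v$, the last step is $J$ by~\eqref{eq:diff}, and then $Jv\in E^4_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
The upper bound follows from Section~\ref{sec:red} and Lemmas~\ref{lem:E1}--\ref{lem:JR}. For the lower bound take $\Sigma=\{R,L\}$ and $a=(1,1)^\top$. A state determines its sequence, because the last matrix is $R$ exactly when $x_1>x_2$. For $0\le n\le k$, let $c=(1,2^{-1/2}-n)^\top$. By the proof of Lemma~\ref{lem:RL}, the maximizer is $R^nx$ with $x\in E^1_{k-n}$. The product leading to $x$ has $\Delta=O(1)$, so the sequence of the maximizer ends with a run of $n+O(1)$ factors $R$. This gives $\Omega(k)$ distinct extreme points.
\end{proof}

\subsection{Quadratic growth for other integer matrices}

The linear bound does not extend to all integer sets covered by Theorem~\ref{thm:main}.

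\begin{proposition}\label{prop:quad}
If $N$ is sufficiently large, then $\Sigma=\{R^3,(RL)^N,(LR)^N\}$ satisfies $N_k(\Sigma)=\Omega(k^2)$.
\end{proposition}

\begin{proof}
Put $A=(RL)^N$, $B=(LR)^N$ and $a=(0,1)^\top$. Let $\phi=(1+\sqrt5)/2$, $\nu=\sqrt{1+\phi^2}$, $\lambda=\phi^{2N}$ and $z=\lambda^{-2}$. The symmetric matrices $A/\lambda$ and $B/\lambda$ have eigenvalues $1$ and $z$. Their leading unit eigenvectors are $\alpha=(\phi,1)^\top/\nu$ and $\beta=(1,\phi)^\top/\nu$, with $\alpha^\top\beta=2/\sqrt5$.

Fix $1\le n<j/2$, and put $\eta=z^{j-2n}/\phi$ and $c=\alpha-\eta\alpha^\perp$. For $0\le p\le j$,
\[
\lambda^{-j}c^\top A^pB^{j-p}a=\frac{2\phi-2\eta z^j-z^{j-n}(z^{p-n}+z^{n-p})}{\sqrt5\,\nu}.
\]
This is largest only at $p=n$, where it equals $2\phi/(\sqrt5\nu)-o(1)$. Here $o(1)$ refers to $N\to\infty$ and is uniform in $j$ and $n$. Every other product $W$ of length $j$ contains the factor $R^3$, or has rightmost factor $A$, or ends on the right with $BA^pB^q$ for some $p,q\ge1$. Accordingly, $\lambda^{-j}|Wa|$ is at most $o(1)$, $1/\nu+o(1)$, or $4\phi/(5\nu)+o(1)$. So for large $N$, the product $A^nB^{j-n}$ is the only optimal one for $c$. Also, $c$ is a positive multiple of $(1,s)^\top$ with $0<s<1$.

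Now let $k=i+j$ and $\tilde c=(1,s-3i)^\top$. The transpose of $R^3$ adds $3$ to the second coordinate of such a vector. Both $A$ and $B$ map $(1,s')^\top$ to a negative vector when $s'<-2$. Hence a product of length $k$ has negative value for $\tilde c$ unless its $i$ leftmost factors all equal $R^3$. So $R^{3i}A^nB^{j-n}$ is the only optimal product for $\tilde c$. The $\Omega(k^2)$ pairs $(j,n)$ with $j\le k$ thus give distinct extreme points.
\end{proof}

\section{Open Problems and Conclusions}\label{sec:open}

For every fixed planar set that is not dense, the algorithm of~\cite{WH} solves (P) with polynomially many operations. For binary pairs, its guarantee improves from $O(K^5\log K)$ to $O(K^2\log K)$. Three questions remain.
\begin{enumerate}
\item Does every dense set have the oligo-vertex property? Theorem~\ref{thm:dense} does not decide this. It shows that a proof would have to use the absence of constraints on switching.
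\item What is the best exponent of $N_k(\Sigma)$ for integer matrices with determinants in $\{0,\pm1\}$? By Theorem~\ref{thm:main} and Proposition~\ref{prop:quad}, it lies between $2$ and $12$.
\item Can the exponent in Proposition~\ref{prop:disc} be made independent of $r$?
\end{enumerate}

\end{document}
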